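\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\MV}{\mathit{MV}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Bernstein genericity for GNEPs of polynomials]
{A short proof of Bernstein genericity for generalized Nash equilibrium problems of polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lee and Tang proved that the complex KKT system of a \emph{generalized Nash
equilibrium problem} (GNEP) given by generic dense polynomials is
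\emph{Bernstein generic}: its number of roots in the complex torus is its mixed
volume. We give a short proof of this theorem for any number of players and
constraints and for all multidegrees. From each facial system we discard at most
one equation per player. A triangular matrix shows that the remaining equations
vary independently, and they have too many scaling symmetries to have a root.
The only results we quote are Bernstein's theorem and generic smoothness.
\end{abstract}

\maketitle

\section{Introduction}

Consider a game with $N$ players, in which player $i$ controls a vector
$x_i=(x_{i,1},\dots,x_{i,n_i})\in\R^{n_i}$. Put $x:=(x_1,\dots,x_N)$, and let
$x_{-i}$ collect the vectors of the opponents of player $i$. Given $x_{-i}$, this
player solves
\begin{equation}\label{eq:GNEP}
\left\{\begin{array}{cl}
\min\limits_{x_i\in\R^{n_i}} & f_i(x_i,x_{-i})\\
\mathit{s.t.} & g_{i,j}(x_i,x_{-i})=0\quad (j\in\mathcal{E}_i),\\
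 & g_{i,j}(x_i,x_{-i})\ge 0\quad (j\in\mathcal{I}_i),
\end{array}\right.
\end{equation}
where $\mathcal{E}_i$ and $\mathcal{I}_i$ partition $\{1,\dots,m_i\}$. The
\emph{generalized Nash equilibrium problem} (GNEP) asks for a point $x$ that
solves all $N$ problems at once; see \cite{FK} for a survey. Throughout, the
functions $f_i$ and $g_{i,j}$ are polynomials.

Lee and Tang \cite{LT} compute equilibria by applying the polyhedral homotopy of
\cite{HS} to the Karush--Kuhn--Tucker (KKT) equations of \eqref{eq:GNEP}. The
homotopy follows as many paths as the mixed volume. Their main theorem
\cite[Theorem~4.1]{LT} says that, for generic dense data, this is exactly the
number of roots in the torus. This does not follow from the root count for generic
sparse systems, because the coefficients of a constraint also occur in its
partial derivatives.

The proof in \cite{LT} adapts the analysis of facial systems that Breiding,
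Sottile and Woodcock \cite{BSW} developed for the Euclidean distance problem. It
has three cases, the last with two subcases. It uses lemmas on the facial forms of
derivatives, Bertini's theorem, and dimension estimates for determinantal
varieties modeled on the work of Nie, Ranestad and Tang \cite{NRT}. To our
knowledge, it is the only proof so far for several players. For one player,
Lindberg, Monin and Rose \cite{LMR} treat a class of sparse supports by
intersection theory on toric varieties. Systems whose coefficients are linearly
dependent in this manner are studied in general in \cite{Est,FHP,Checa}. Their
generic root count can be smaller than the mixed volume \cite[Example~1]{Checa},
so some feature of the KKT system has to be used.

The feature we use is the following. If a player's objective is absent from a
facial system, then one of the constraints can take its place, at the cost of
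discarding that constraint's equation. In the same situation the facial system is
homogeneous in the player's multipliers. So each lost equation is paid for by a
lost variable. This paper contains:
\begin{itemize}
\item A complete proof of the theorem of Lee and Tang by one rank count. It uses
no determinantal varieties, no compactification, and no lemma from
\cite{LT,BSW,NRT}. It also shows that the roots are simple, and it applies
unchanged to a wider class of supports.
\item A short deduction of the number of all complex KKT points, including those
with inactive inequality constraints.
\end{itemize}
The plan of checking Bernstein's criterion is that of \cite{BSW,LT}. Both papers
use Euler's relation, and \cite{LT} observes that a player's stationarity
equations share one support. Lemma~\ref{lm:rank} is the standard transversality
argument; compare \cite[Section~2]{FHP}. Putting the objective and the constraints
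on an equal footing is the idea of the Fritz John conditions, as in \cite{NRT}.
What we add is the exchange of equations for symmetries, together with the
triangular matrix that justifies it.

Section~\ref{sc:pre} fixes notation and states the two quoted results.
Section~\ref{sc:mv} contains the proof and its consequences, and
Section~\ref{sc:con} concludes.

\section{Preliminaries}\label{sc:pre}

We write $\T^r:=(\C\setminus\{0\})^r$. A property of the points of a complex
vector space is \emph{generic} if it holds on a nonempty Zariski open subset.

\subsection{Optimality conditions for GNEPs}

Let $n:=\sum_i n_i$ and $m:=\sum_i m_i$. Attach a multiplier $\lambda_{i,j}$ to
each constraint, and put $\lambda_i:=(\lambda_{i,1},\dots,\lambda_{i,m_i})$ and
$\lambda:=(\lambda_1,\dots,\lambda_N)$. With the conventions $g_{i,0}:=-f_i$ and
$\lambda_{i,0}:=1$, the stationarity polynomials of player $i$ are
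\[
L_{i,k}:=-\sum_{j=0}^{m_i}\lambda_{i,j}\frac{\partial g_{i,j}}{\partial x_{i,k}}
\qquad(k=1,\dots,n_i).
\]
The \emph{complex KKT system} is the system
\begin{equation}\label{eq:F}
F:=\bigcup_{i=1}^N\Big(\{L_{i,1},\dots,L_{i,n_i}\}
\cup\{g_{i,j}\mid j\in\mathcal{E}_i\}
\cup\{\lambda_{i,j}g_{i,j}\mid j\in\mathcal{I}_i\}\Big)
\end{equation}
of $n+m$ polynomials in the $n+m$ variables $(x,\lambda)$. A root
$(x,\lambda)\in\C^{n+m}$ is a \emph{complex KKT tuple}, and its part $x$ is a
\emph{complex KKT point}.

\subsection{Mixed volumes and Bernstein's theorem}

A \emph{weight} on the variables $z=(z_1,\dots,z_r)$ is a vector $w\in\Z^r$. It
gives the monomial $z^a$ the weight $\langle w,a\rangle$. For a polynomial $p$,
let $p^w$ be the sum of its terms of least weight. For a system
$P=(p_1,\dots,p_s)$, the \emph{facial system} is $P^w:=(p_1^w,\dots,p_s^w)$. We
call $P$ \emph{homogeneous for $w$} if $P^w=P$.

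When $s=r$, the \emph{mixed volume} $\MV(P)$ is the coefficient of
$t_1\cdots t_r$ in the volume of $t_1Q_1+\cdots+t_rQ_r$, where $Q_k$ is the Newton
polytope of $p_k$. It is $0$ if some $p_k$ is the zero polynomial. The system is
\emph{Bernstein generic} if it has exactly $\MV(P)$ isolated roots in $\T^r$.

\begin{theorem}[{Bernstein \cite[Theorem~B]{Ber}}]\label{thm:bernstein}
Let $P$ consist of $r$ nonzero polynomials in $r$ variables. Suppose that $P^w$
has no root in $\T^r$ for any nonzero $w\in\Z^r$. Then $P$ has finitely many roots
in $\T^r$, and their multiplicities add up to $\MV(P)$.
\end{theorem}

\subsection{Generic smoothness}

We also need the algebraic form of Sard's theorem.

\begin{theorem}[{\cite[Chapter~III, Corollary~10.7 and Proposition~10.4]{Har}}]
\label{thm:sard}
Let $\pi:Z\to C$ be a morphism from a smooth complex variety to a
finite-dimensional complex vector space. For generic $c\in C$, the differential of
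$\pi$ is surjective at every point of the (possibly empty) fiber $\pi^{-1}(c)$.
\end{theorem}

\section{The mixed volume of GNEPs}\label{sc:mv}

For $d=(d_1,\dots,d_N)\in\N^N$, let $\C[x]_d$ be the space of polynomials having
degree at most $d_i$ in the block $x_i$ for every $i$. We prove the following
theorem.

\begin{theorem}[{Lee and Tang \cite[Theorem~4.1]{LT}}]\label{thm:main}
Fix $d_{i,j}\in\N^N$ for $1\le i\le N$ and $0\le j\le m_i$. For generic
$f_i\in\C[x]_{d_{i,0}}$ and $g_{i,j}\in\C[x]_{d_{i,j}}$, the complex KKT system
\eqref{eq:F} is Bernstein generic.
\end{theorem}

The proof needs one general lemma.

\begin{lemma}\label{lm:rank}
Let $P_c$ be a system of $s$ polynomials in $r$ variables that depends linearly on
a point $c$ of a finite-dimensional complex vector space $C$. Suppose that for
every $z\in\T^r$ the linear map $c\mapsto P_c(z)$ is onto $\C^s$. Then for generic
$c$:
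\begin{enumerate}
\item[(i)] the Jacobian matrix $DP_c(z)$ has rank $s$ at every root $z\in\T^r$ of
$P_c$;
\item[(ii)] if $P_c$ is homogeneous for more than $r-s$ linearly independent
weights, then it has no root in $\T^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $Z:=\{(c,z)\in C\times\T^r\mid P_c(z)=0\}$ is a vector bundle over
$\T^r$, so it is smooth. Apply Theorem~\ref{thm:sard} to the projection $Z\to C$.
For generic $c$, at any root $z$, every $\dot c\in C$ lifts to a tangent vector
$(\dot c,\dot z)$ of $Z$, so that
\[
DP_c(z)\,\dot z=-P_{\dot c}(z).
\]
The right side ranges over all of $\C^s$, which proves (i). If $P_c$ is
homogeneous for $w$, then $(t^{w_1}z_1,\dots,t^{w_r}z_r)$ is a root for all
$t\ne0$. Hence $(w_1z_1,\dots,w_rz_r)$ lies in the kernel of $DP_c(z)$. Since no
$z_k$ is zero, independent weights give independent vectors. The kernel has
dimension $r-s$ by (i), and (ii) follows.
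\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $\lambda_{i,j}g_{i,j}$ by $g_{i,j}$ changes neither the roots in the
torus nor the mixed volume. So we may take every $\mathcal{I}_i$ to be empty. Let
$c$ be the vector of all coefficients of all $g_{i,j}$ with $j\ge0$. When its
entries are nonzero, the polynomials $L_{i,1},\dots,L_{i,n_i}$ all have the same
set of monomials
\[
M_i:=\{\lambda_{i,j}x^a\mid 0\le j\le m_i,\ x_{i,1}x^a\in\C[x]_{d_{i,j}}\},
\]
because the last condition is unchanged if $x_{i,1}$ is replaced by another
$x_{i,k}$. If some $M_i$ is empty, then $F$ contains the zero polynomial, so it
has no isolated root and $\MV(F)=0$. Assume that every $M_i$ is nonempty.

Fix a weight $w=(u,v)\in\Z^n\times\Z^m$ on $(x,\lambda)$, possibly zero. For all
$c$ with nonzero entries, $F^w$ is obtained from $F$ by keeping the terms on the
same monomials. We use this rule to define $F^w$ for every $c$, so that it is
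linear in $c$.

\smallskip
\textbf{Step 1: discarding equations.}
For each $i$, choose a monomial $\lambda_{i,j_i}q_i$ of least weight in $M_i$,
where $q_i$ is a monomial in $x$, taking $j_i=0$ if possible. Let $x_{i,l_i}$ have
the least weight among $x_{i,1},\dots,x_{i,n_i}$. Replacing these variables by
$x_{i,l_i}$ keeps a monomial in $M_i$ and does not increase its weight. So we may
assume that no variable of the block $x_i$ other than $x_{i,l_i}$ divides $q_i$.
Put
\[
B:=\{i\mid j_i\ne0\}\ \text{ if }u\ne0,\qquad B:=\emptyset\ \text{ if }u=0.
\]
Let $P$ be the system $F^w$ without the polynomials $g_{i,j_i}^w$ for $i\in B$. It
has $n+m-|B|$ polynomials in $n+m$ variables.

\smallskip
\textbf{Step 2: $P$ satisfies the hypothesis of Lemma~\ref{lm:rank}.}
Fix a point of $\T^{n+m}$. Different players have disjoint sets of coefficients,
so it suffices to treat the polynomials of one player $i$. We select one
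coefficient for each of them:
\begin{itemize}
\item for $L_{i,k}^w$, the coefficient of $x_{i,k}q_i$ in $g_{i,j_i}$;
\item for a constraint $g_{i,j}^w$ in $P$, the coefficient of one of its
monomials, namely the constant term if $u=0$ (in which case $g_{i,j}^w=g_{i,j}$).
\end{itemize}
Set all other coefficients to zero. The values of the polynomials at our point are
then obtained from the selected coefficients by a square matrix
\[
\begin{bmatrix} S & X\\ Y & D\end{bmatrix},
\]
whose first $n_i$ rows and columns belong to $L_{i,1}^w,\dots,L_{i,n_i}^w$.

The block $D$ is diagonal with monomials on the diagonal, so it is invertible.
Column $k$ of $S$ consists of those entries of
$-\lambda_{i,j_i}\nabla_{x_i}(x_{i,k}q_i)$ that are kept in $F^w$, and zeros
elsewhere. Entry $k$ is a nonzero multiple of $\lambda_{i,j_i}q_i$, which has least
weight and is therefore kept. The only other entry that can be nonzero is entry
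$l_i$. So $S$ is triangular when the index $l_i$ is listed last, and it is
invertible. Finally, if $u=0$, then $X=0$, because constant terms have zero
derivative. If $u\ne0$, then $Y=0$, because $g_{i,j_i}$ is either $-f_i$ or a
discarded constraint. Hence the whole matrix is invertible.

\smallskip
\textbf{Step 3: counting symmetries.}
Suppose $w\ne0$. The system $P$ is homogeneous for $w$. For $i\in B$, let
$\delta_i$ be the weight that is $1$ on $\lambda_{i,1},\dots,\lambda_{i,m_i}$ and
$0$ on all other variables. By the choice of $j_i$, no monomial of least weight in
$M_i$ has $j=0$. So each $L_{i,k}^w$ is a linear form in $\lambda_i$. The other
polynomials of $P$ do not involve $\lambda_i$, and thus $P$ is homogeneous for
$\delta_i$ as well.

The $|B|+1$ weights $w$ and $\delta_i$ $(i\in B)$ are linearly independent.
Indeed, the $\delta_i$ are nonzero, have disjoint supports and vanish on $x$,
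whereas $u\ne0$ whenever $B\neq\emptyset$. By Lemma~\ref{lm:rank}(ii), for generic
$c$ the system $P$ has no root in the torus, and so neither has $F^w$.

\smallskip
Only finitely many systems $P$ occur as $w$ varies. So for generic $c$, no $F^w$
with $w\ne0$ has a root in the torus. By Theorem~\ref{thm:bernstein}, $F$ has
$\MV(F)$ roots in the torus, counted with multiplicity. For $w=0$ we have $P=F$,
so these roots are simple by Lemma~\ref{lm:rank}(i).
\end{proof}

The following example shows why an equation has to be discarded.

\begin{example}
Take one player with two variables $y_1,y_2$, a linear objective, and one
quadratic equality constraint with quadratic part $h$. For the weight
$w=(-1,-1,0)$ on $(y_1,y_2,\lambda)$,
\[
F^w=\Big(-\lambda\frac{\partial h}{\partial y_1},\
-\lambda\frac{\partial h}{\partial y_2},\ h\Big).
\]
Euler's relation ties the three values together, so Lemma~\ref{lm:rank} does not
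apply to $F^w$. Step~1 discards $h$. The two remaining equations vary
independently, but they are homogeneous in $y$ and in $\lambda$ separately. They
are therefore two conditions on the single unknown $y_1/y_2$, and generically they
have no solution.
\end{example}

We next count the roots in all of $\C^{n+m}$. Let $\mathcal{I}$ be the set of pairs
$(i,j)$ with $j\in\mathcal{I}_i$. For $J\subseteq\mathcal{I}$, let $F_J$ be the
complex KKT system of the game in which the inequalities in $J$ become equalities
and the other inequalities are omitted. That generic roots of such a system lie in
the torus is noted in \cite{LT}, with a reference to \cite{NRT}. We obtain it from
Lemma~\ref{lm:rank} by varying constant terms, as in \cite{LW}.

\begin{corollary}\label{cor:affine}
In Theorem~\ref{thm:main}, suppose that each $f_i$ has positive degree in $x_i$.
Then generically the number of complex KKT tuples and the number of complex KKT
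points are both equal to $\sum_{J\subseteq\mathcal{I}}\MV(F_J)$. In particular,
they equal $\MV(F)$ when all constraints are equalities.
\end{corollary}

\begin{proof}
The constant terms of the polynomials of $F_J$ are the coefficients of the
$x_{i,k}$ in $f_i$ and the constant terms of the constraints. They are distinct
coefficients, and each occurs only once in $F_J$. So the hypothesis of
Lemma~\ref{lm:rank} holds even after some variables are set to zero. The resulting
system has more equations than variables, so by Lemma~\ref{lm:rank}(i) it
generically has no root in its torus. Thus all roots of $F_J$ have nonzero
coordinates, and Theorem~\ref{thm:main} shows that there are $\MV(F_J)$ of them.

After inserting zeros for the omitted multipliers, these are exactly the roots of
$F$ whose nonzero inequality multipliers are indexed by $J$. Summing over $J$
counts the tuples. For fixed $x$, the system $F$ is affine linear in $\lambda$.
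Since it has finitely many roots, each KKT point has only one multiplier vector.
\end{proof}

\begin{remark}\label{rmk:supports}
\begin{enumerate}
\item The proof of Theorem~\ref{thm:main} uses only two properties of the
supports. First, every constraint has a constant term. Second, whether $x^a$ lies
in the support of $f_i$ or $g_{i,j}$ depends on the exponents
$a_{i,1},\dots,a_{i,n_i}$ only through their sum. The theorem therefore holds for
generic polynomials with any such supports, once the condition defining $M_i$ is
read as ``$x_{i,1}x^a$ lies in the support of $g_{i,j}$''. This includes dense
polynomials of prescribed total degree, such as the nonconvex objectives in the
random experiments of \cite[Section~5.2]{LT}.
\item The degree hypothesis in Corollary~\ref{cor:affine} cannot be omitted. For
one player with one variable, a constant objective and one linear equality
constraint, the mixed volume is $0$, but there is a KKT tuple with $\lambda=0$.
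\item A nonempty Zariski open set of complex coefficient vectors contains almost
every real vector. So both results apply to almost all real games with the given
degrees.
\end{enumerate}
\end{remark}

\section{Conclusions and discussions}\label{sc:con}

We have reduced the theorem of Lee and Tang to a comparison of two numbers. After
$|B|$ equations are discarded from a facial system, the Jacobian matrix at a root
has a kernel of dimension $|B|$, while the scaling symmetries supply $|B|+1$
independent vectors in it.

For general sparse supports, the stationarity polynomials of a player need not
share their monomials, and Steps 1 and 2 do not apply as written. It would be
interesting to know whether a variant of the argument recovers the one-player
theorem of \cite{LMR} and extends it to games.

\begin{thebibliography}{99}

\bibitem{Ber}
D.~N. Bernstein,
\emph{The number of roots of a system of equations},
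Funct. Anal. Appl. \textbf{9} (1975), 183--185.

\bibitem{BSW}
P.~Breiding, F.~Sottile and J.~Woodcock,
\emph{Euclidean distance degree and mixed volume},
Found. Comput. Math. \textbf{22} (2022), 1743--1765.

\bibitem{Checa}
C.~Checa,
\emph{Toric vector bundles and the number of zeros of vertical systems},
arXiv:2608.27019.

\bibitem{Est}
A.~Esterov,
\emph{Engineered complete intersections: slightly degenerate
Bernstein--Kouchnirenko--Khovanskii},
arXiv:2401.12099.

\bibitem{FK}
F.~Facchinei and C.~Kanzow,
\emph{Generalized Nash equilibrium problems},
Ann. Oper. Res. \textbf{175} (2010), 177--211.

\bibitem{FHP}
E.~Feliu, O.~Henriksson and B.~Pascual-Escudero,
\emph{Generic consistency and nondegeneracy of vertically parametrized systems},
arXiv:2304.02302.

\bibitem{Har}
R.~Hartshorne,
\emph{Algebraic Geometry},
Graduate Texts in Mathematics 52, Springer, 1977.

\bibitem{HS}
B.~Huber and B.~Sturmfels,
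\emph{A polyhedral method for solving sparse polynomial systems},
Math. Comp. \textbf{64} (1995), 1541--1555.

\bibitem{LT}
K.~Lee and X.~Tang,
\emph{On the polyhedral homotopy method for solving generalized Nash equilibrium
problems of polynomials},
J. Sci. Comput. \textbf{95} (2023), Paper No.~13.
Our numbering and description follow the preprint arXiv:2208.03931.

\bibitem{LW}
T.~Y. Li and X.~Wang,
\emph{The BKK root count in $\C^n$},
Math. Comp. \textbf{65} (1996), 1477--1484.

\bibitem{LMR}
J.~Lindberg, L.~Monin and K.~Rose,
\emph{The algebraic degree of sparse polynomial optimization},
arXiv:2308.07765.

\bibitem{NRT}
J.~Nie, K.~Ranestad and X.~Tang,
\emph{Algebraic degrees of generalized Nash equilibrium problems},
Sci. China Math. \textbf{68} (2025), 1747--1776.

\end{thebibliography}

\end{document}
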